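\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=80pt, bottom=90pt, left=70pt, right=70pt]{geometry}

\newcommand{\dom}{\operatorname{dom}}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{A short solution of the quadratic M-convexity testing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwamasa proved that recognizing M-convexity of a quadratic function on $\{0,1\}^n$ is co-NP-complete, and that it takes only $O(n^2)$ time if no variable vanishes on the whole effective domain.
We give a short proof of these results directly from the exchange axiom.
A maximum-weight matching supplies the required exchanges, and the four-point condition on the coefficients is tested by expressing each row through two earlier rows.
The proof needs no local exchange theorem, ultrametrics, or laminar families.
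\end{abstract}

\section{Introduction}
Let $[n]:=\{1,\dots,n\}$ and $\overline{\mathbf R}:=\mathbf R\cup\{+\infty\}$.
We identify $x\in\{0,1\}^n$ with its support $X\subseteq[n]$, and write $X+i$ and $X-i$ for $X\cup\{i\}$ and $X\setminus\{i\}$.
For $f:\{0,1\}^n\to\overline{\mathbf R}$, put $\dom f:=\{X\mid f(X)<+\infty\}$.
\emph{M-convexity} of $f$ is the following property.
\begin{description}
\item[Exchange Axiom:] Whenever $X,Y\in\dom f$ and $i\in X\setminus Y$, some $j\in Y\setminus X$ satisfies
\begin{equation}\label{eq:exc}
f(X)+f(Y)\ge f(X-i+j)+f(Y+i-j).
\end{equation}
\end{description}
Up to sign, such functions are the valuated matroids of Dress--Wenzel~\cite{DW}, and they are basic objects of discrete convex analysis~\cite{M}.
The quadratic ones are tied to tree metrics~\cite{HM} and to valued constraint satisfaction~\cite{HIMZ,IMZ}, where infinite coefficients occur naturally.

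The \emph{quadratic M-convexity testing problem} (QMCTP) of Iwamasa~\cite{I} reads as follows.
\begin{description}
\item[Given:] An integer $r$ with $2\le r\le n-2$, and coefficients $a_i\in\mathbf R$ and $a_{ij}=a_{ji}\in\overline{\mathbf R}$ ($i,j\in[n]$, $i\ne j$).
\item[Question:] Does the exchange axiom hold for
\begin{equation}\label{eq:f}
f(X):=\begin{cases}
\displaystyle\sum_{i\in X}a_i+\sum_{i,j\in X,\ i<j}a_{ij}&\text{if }|X|=r,\\
+\infty&\text{otherwise?}
\end{cases}
\end{equation}
\end{description}
As in~\cite{I}, the input is promised to satisfy $\dom f\neq\emptyset$.
The main result of that paper has a negative half and a positive half. The positive half assumes a stronger promise.
\begin{description}
\item[Condition A:] Every element of $[n]$ lies in some member of $\dom f$.
\end{description}

\begin{thm}[{\cite[Theorem 1.2]{I}}]\label{thm:hard}
The problem {\rm QMCTP} is complete for co-NP.
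\end{thm}
\begin{thm}[{\cite[Theorem 1.3]{I}}]\label{thm:easy}
Instances of {\rm QMCTP} satisfying {\rm Condition A} can be decided in $O(n^2)$ time.
\end{thm}
In Theorem~\ref{thm:hard} the finite coefficients are rational. In Theorem~\ref{thm:easy} an addition, subtraction, or comparison takes unit time.

The only earlier proof that we know is the original one, most of which concerns Theorem~\ref{thm:easy}.
It first applies the local exchange theorem~\cite[Theorem 6.4]{M} and derives a condition on the coefficients for each of three types of functions.
For the main type, four lemmas~\cite[Lemmas 4.2--4.5]{I} then reduce this condition to an ultrametric one.
That condition is in turn checked by a recursive construction based on a representation by laminar families from~\cite{IMZ}.

We replace this machinery by two extremal choices.
The first is a maximum-weight matching between $X\setminus Y$ and $Y\setminus X$, every pair of which turns out to satisfy~\eqref{eq:exc}. It gives one characterization for all three types.
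The second is a pivot in each row of $(a_{ij})$. It lets us test the original matrix row by row, with infinite entries allowed.
The reduction for Theorem~\ref{thm:hard}, Condition~B below, and the idea of the test for the two degenerate types are taken from~\cite{I}; we include short proofs for them as well.
The only result used without proof is that deciding whether a given graph has a stable set of a given size is NP-complete~\cite{K}.

Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.
Section~\ref{sec:char} gives the characterization, and Section~\ref{sec:test} deduces Theorem~\ref{thm:easy} from it.

\section{Co-NP-Completeness}\label{sec:hard}
We use the graph from~\cite[Lemma 2.3]{I}. Applying the exchange axiom to it directly makes the intermediate graph problem of~\cite{I} unnecessary.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A triple $(X,Y,i)$ violating the axiom can be verified in polynomial time, so QMCTP belongs to co-NP.

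Given a graph $G=(V,E)$ and $2\le r\le|V|$, add a stable set $Y$ of $r$ new vertices, each adjacent to all of $V$.
On the ground set $V\cup Y$, let $a_{ij}:=+\infty$ for adjacent $i,j$, and let all other coefficients be zero.
Then $n\ge r+2$, and $\dom f$ consists of $Y$ and the stable $r$-sets of $G$.
If $G$ has no stable $r$-set, the axiom holds vacuously.
If $X$ is such a set, the axiom fails for $X,Y$, since every $X-i+j$ with $i\in X$ and $j\in Y$ meets both $V$ and $Y$.
\end{proof}

\section{Characterization of M-Convexity by Quadruples}\label{sec:char}
Put $a_{ii}:=+\infty$, which does not affect~\eqref{eq:f}, and write $i\sim j$ if $a_{ij}=+\infty$.
A set is \emph{stable} if it contains no distinct $i,j$ with $i\sim j$. Thus $\dom f$ is the family of stable $r$-sets.
\begin{description}
\item[Condition B:] The relation $\sim$ is transitive.
\end{description}
Under Condition~B, $\sim$ is an equivalence relation. We denote the number of its classes, including singletons, by $m$.
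Since $\dom f\ne\emptyset$, we have $m\ge r$.

Call a quadruple $(i,j,k,l)\in[n]^4$ \emph{balanced} if the minimum of
\[
a_{ij}+a_{kl},\qquad a_{ik}+a_{jl},\qquad a_{il}+a_{jk}
\]
is attained at least twice, that is, if each sum is at least the minimum of the other two.
This is the four-point condition with the sign reversed, and it does not depend on the order of the indices.
A quadruple with a repeated index is balanced, because one sum is infinite and the other two coincide.

\begin{thm}\label{thm:char}
Under {\rm Condition A}, the function~\eqref{eq:f} is M-convex if and only if {\rm Condition B} holds and every quadruple meeting at most $m-r+2$ classes is balanced.
\end{thm}

We use two observations.
First, the three sums $s_1,s_2,s_3$ of a balanced quadruple, taken in any order, satisfy
\begin{equation}\label{eq:key}
s_1\le s_2\quad\Longrightarrow\quad s_1=\min\{s_2,s_3\},
\end{equation}
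since otherwise $s_1$ or $s_3$ would be the unique minimum.
Second, the terms common to both sides of~\eqref{eq:exc} are finite. Cancelling them shows that \eqref{eq:exc} is equivalent to
\begin{equation}\label{eq:cancel}
\sum_k a_{ik}+\sum_l a_{jl}\ \ge\ \sum_k a_{jk}+\sum_l a_{il},
\end{equation}
where $k$ ranges over $(X\setminus Y)-i$ and $l$ over $(Y\setminus X)-j$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(if part).
Let $X,Y\in\dom f$.
Each of these sets meets each class at most once, so the pairs $(i,j)\in(X\setminus Y)\times(Y\setminus X)$ with $i\sim j$ form a matching.
Extend it to a perfect matching $M$ between $X\setminus Y$ and $Y\setminus X$, maximizing the sum of the (finite) weights $a_{ij}$ of the added pairs.

Take distinct $(i,j),(k,l)\in M$. Then
\[
a_{jk}+a_{il}\le a_{ij}+a_{kl},
\]
because either the right side is infinite, or both pairs were added and could be replaced by $(i,l),(k,j)$.
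If $h\in X$ and $h\sim j$, then $h\notin Y$ by stability, so $(h,j)\in M$ and $h=i$. Likewise, $h\in X$ and $h\sim l$ force $h=k$.
Hence $(i,j,k,l)$ misses the $r-2$ classes met by $X-i-k$, and so it is balanced.
Now \eqref{eq:key} gives
\[
a_{jk}+a_{il}\le a_{ik}+a_{jl}.
\]
Summing over all $(k,l)\in M$ other than $(i,j)$ yields~\eqref{eq:cancel}.
Thus every $i\in X\setminus Y$ satisfies~\eqref{eq:exc} with its partner in $M$.

(only-if part).
Suppose that $i\sim j\sim k$ but $i\not\sim k$; these indices are then distinct.
By Condition~A, choose $X,Y\in\dom f$ with $i\in X$ and $j\in Y$. Note that $i,k\notin Y$.
The axiom for $(X,Y,i)$ lets $i$ replace an element of $Y$, and this element must be $j$.
So $Y-j+i$ is stable, and by symmetry so is $Y-j+k$.
Therefore $Y-j+i+k$ is stable, and it has an $r$-subset $X'$ containing $i$ and $k$.
But $j$ cannot replace any element of $X'$, since $i$ or $k$ would remain.
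This contradicts the axiom for $(Y,X',j)$, and proves Condition~B.

Next, let $(i,j,k,l)$ meet at most $m-r+2$ classes. By symmetry it suffices to show
\[
a_{ik}+a_{jl}\ge\min\{a_{jk}+a_{il},\ a_{kl}+a_{ij}\}.
\]
We may assume that the indices are distinct and that the left side is finite.
Form $Z$ by taking one element from each of $r-2$ classes missed by the quadruple.
Then $X:=Z+i+k$ and $Y:=Z+j+l$ lie in $\dom f$.
The axiom for $(X,Y,i)$, written in the form~\eqref{eq:cancel}, is the required inequality.
\end{proof}

\begin{remark}
The cases $m\ge r+2$, $m=r+1$, and $m=r$ are Types I, II, and III of~\cite{I}, and Theorem~\ref{thm:char} merges the three criteria of~\cite[Theorem 3.1]{I}.
For finite coefficients the criterion is older~\cite{M,MS}.
The closest relative of the matching argument that we know is due to Grinberg--Petrov~\cite{GP}. They prove an exchange inequality for sums of ultrametric distances by successively choosing nearest points.
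\end{remark}

\section{Testing the Characterization in Quadratic Time}\label{sec:test}
In $O(n^2)$ time we can compute the connected components of the graph of $\sim$ and check that they are cliques.
If they are not, Condition~B fails and we reject.
Otherwise we have found the classes, and it remains to examine the quadruples in Theorem~\ref{thm:char}.

\subsection{Algorithms}
When $m\ge r+2$, all quadruples have to be balanced. We compare each row of $(a_{ij})$ with the first row and with one pivot row.
\begin{description}
\item[Algorithm I (for $m\ge r+2$).]
\item[Step 1:] Renumber the indices so that $a_{12}<+\infty$.
\item[Step 2:] For each $k=3,\dots,n$, choose $p$ maximizing $a_{kp}-a_{1p}\in\overline{\mathbf R}$ subject to $p\in[k-1]$ and $a_{1p}<+\infty$. Test whether
\begin{equation}\label{eq:row}
a_{kj}+a_{1p}=\min\{a_{kp}+a_{1j},\ a_{k1}+a_{pj}\}\qquad(j\in[k-1]).
\end{equation}
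Accept if and only if all tests succeed.
\end{description}

When $m\le r+1$, we partition the positions of the finite entries of $(a_{ij})$ into \emph{blocks} $A\times W$.
Here $A$ is any class, while $W=[n]\setminus A$ if $m=r+1$, and $W$ is any class other than $A$ if $m=r$.
\begin{description}
\item[Algorithm II (for $m\le r+1$).]
\item[Step:] In each block, fix one position $(k,l)$, and test for every position $(i,j)$ of that block whether
\begin{equation}\label{eq:block}
a_{ij}+a_{kl}=a_{il}+a_{kj}.
\end{equation}
Accept if and only if all tests succeed.
\end{description}

\begin{thm}\label{thm:alg}
In its range of $m$, each algorithm takes $O(n^2)$ time, and accepts if and only if every quadruple meeting at most $m-r+2$ classes is balanced.
\end{thm}
Theorems~\ref{thm:char} and~\ref{thm:alg} together give Theorem~\ref{thm:easy}.

\subsection{Proof of Theorem~\ref{thm:alg}}
Algorithm~I spends $O(n)$ time on each $k$, and Algorithm~II makes one test per finite entry. This proves the time bound.

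\subsubsection{Correctness of Algorithm I}
Suppose that all quadruples are balanced.
For $j\in[k-1]$ we have $a_{kj}+a_{1p}\le a_{kp}+a_{1j}$. This is trivial if $a_{1j}=+\infty$, and follows from the choice of $p$ otherwise.
Hence \eqref{eq:key} gives~\eqref{eq:row}.

Conversely, suppose that the algorithm accepts.
We show by induction on $k$ that all quadruples in $[k]^4$ are balanced. For $k=2$, each has a repeated index.
For $k\ge3$, let $L$ be the set of vectors $w\in\overline{\mathbf R}^{\,k-1}$ satisfying
\[
w_h+a_{ij}\ge\min\{w_i+a_{hj},\ w_j+a_{hi}\}\qquad(h,i,j\in[k-1]).
\]
The row $\rho_q:=(a_{qj})_{j\in[k-1]}$ lies in $L$ exactly when $(q,h,i,j)$ is balanced for all $h,i,j\in[k-1]$.
So $\rho_1,\rho_p\in L$ by induction, and we only need to show $\rho_k\in L$.

The set $L$ is closed under adding a constant in $\overline{\mathbf R}$ to all coordinates.
It is also closed under coordinatewise minimum: if $w=\min\{u,v\}$ with $u,v\in L$ and, say, $w_h=u_h$, then the displayed inequality for $u$ implies the one for $w\le u$.
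By~\eqref{eq:row}, therefore,
\[
\rho_k=\min\{\rho_1+(a_{kp}-a_{1p}),\ \rho_p+(a_{k1}-a_{1p})\}\in L.
\]

\subsubsection{Correctness of Algorithm II}
If $i\sim k$, then $a_{ik}+a_{jl}=+\infty$, so $(i,j,k,l)$ is balanced exactly when \eqref{eq:block} holds.
Every tested quadruple has $i\sim k$ and meets at most $m-r+2$ classes. This proves the if part.

Conversely, suppose that the algorithm accepts.
On a block with fixed position $(k,l)$ we then have $a_{ij}=u_i+v_j$, where $u_i:=a_{il}$ and $v_j:=a_{kj}-a_{kl}$. Hence \eqref{eq:block} holds for any two positions of a block.
Now let $(i,j,k,l)$ be any quadruple meeting at most $m-r+2\le3$ classes. Two of its entries, say $i$ and $k$, lie in one class $A$.
If $j\in A$ or $l\in A$, both sides of~\eqref{eq:block} are infinite.
Otherwise $(i,j)$ and $(k,l)$ lie in a common block.
In both cases the quadruple is balanced. \qed

\begin{remark}
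Algorithm~I is an algebraic counterpart of building a tree one leaf at a time, as in Waterman--Smith--Singh--Beyer~\cite{WSSB}.
Its pivot corresponds to a largest Gromov product based at the index $1$ (see~\cite[Chapter 7]{SS}).
The closure properties of $L$ are an instance of the known tropical convexity of tropical linear spaces (see~\cite{H,MT}).
Algorithm~II is a minor variant of Algorithms~II and~III of~\cite{I}, which are credited there to a referee.
\end{remark}

\begin{remark}
Theorem~3.1 of~\cite{I} also shows, by the M-separation theorem, that under Condition~A an M-convex $f$ with $m\le r+1$ is affine on $\dom f$.
We did not need this, but it follows directly from~\eqref{eq:block}.

If $m=r$, each $X\in\dom f$ meets every class exactly once. So a pair of classes $A,W$ contributes $\sum_{i\in A}u_ix_i+\sum_{j\in W}v_jx_j$ to the quadratic part of $f$, with $u,v$ as above.

If $m=r+1$, fix a representative of each class, and write $\bar\imath$ for the representative equivalent to $i$.
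The number $t_i:=a_{ij}-a_{\bar\imath j}$ is the same for all $j\not\sim i$, so $a_{ij}=t_i+t_j+a_{\bar\imath\bar\jmath}$ whenever $i\not\sim j$.
The quadratic part thus equals $(r-1)\sum_i t_ix_i+c_A$, where $c_A$ depends only on the unique class $A$ missed by $X$.
The last term is also affine, since it equals $\sum_{W}c_W\bigl(1-\sum_{i\in W}x_i\bigr)$, with $W$ ranging over all classes.
\end{remark}

\begin{thebibliography}{99}
\bibitem{DW} A.~W.~M. Dress and W.~Wenzel. Valuated matroids. \emph{Advances in Mathematics}, 93:214--250, 1992.
\bibitem{GP} D.~Grinberg and F.~Petrov. A greedoid and a matroid inspired by Bhargava's $p$-orderings. \emph{Electronic Journal of Combinatorics}, 28(3), 2021.
\bibitem{H} S.~Hampe. Tropical linear spaces and tropical convexity. \emph{Electronic Journal of Combinatorics}, 22(4):P4.43, 2015.
\bibitem{HIMZ} H.~Hirai, Y.~Iwamasa, K.~Murota, and S.~\v{Z}ivn\'y. A tractable class of binary VCSPs via M-convex intersection. \emph{ACM Transactions on Algorithms}, 15(3), 2019. arXiv:1801.02199.
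\bibitem{HM} H.~Hirai and K.~Murota. M-convex functions and tree metrics. \emph{Japan Journal of Industrial and Applied Mathematics}, 21:391--403, 2004.
\bibitem{I} Y.~Iwamasa. The quadratic M-convexity testing problem. \emph{Discrete Applied Mathematics}, 238:106--114, 2018. arXiv:1704.02836.
\bibitem{IMZ} Y.~Iwamasa, K.~Murota, and S.~\v{Z}ivn\'y. Discrete convexity in joint winner property. \emph{Discrete Optimization}, 28:78--88, 2018. arXiv:1701.07645.
\bibitem{K} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.
\bibitem{M} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{MS} K.~Murota and A.~Shioura. Quadratic M-convex and L-convex functions. \emph{Advances in Applied Mathematics}, 33:318--341, 2004.
\bibitem{MT} K.~Murota and A.~Tamura. On circuit valuation of matroids. \emph{Advances in Applied Mathematics}, 26:192--225, 2001.
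\bibitem{SS} C.~Semple and M.~Steel. \emph{Phylogenetics}. Oxford University Press, 2003.
\bibitem{WSSB} M.~S. Waterman, T.~F. Smith, M.~Singh, and W.~A. Beyer. Additive evolutionary trees. \emph{Journal of Theoretical Biology}, 64:199--213, 1977.
\end{thebibliography}

\end{document}
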